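# Tight inapproximability of indoor WLAN deployment with Helmholtz-simulated signals

Claude

*Autonomous unpublished manuscript*

Oustry, Le Tilly, Clausen, D'Ambrosio and Liberti proposed to plan an indoor wireless network by simulating the Helmholtz equation and passing the result to a Binary Linear Program. They proved this program strongly NP-hard when its data can be chosen freely. We determine its approximation threshold when the signals come from their simulator, the building is one floor made of lossless air and one absorbing material, and all numerical parameters are fixed. Unless P = NP, no polynomial-time algorithm guarantees a smaller constant ratio than the deployment that installs nothing.

This holds for any number of channels at zero noise. Using a 2026 preprint on three-colorable graphs, it also holds for at least three channels and every noise level below a positive constant. For the three parameter sets of the original experiments, the thresholds are then 80, 8 and 80. The hard floors have polynomial size, but are far larger than real buildings.

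## 1 Introduction

The OPTIMAL WLAN DEPLOYMENT (OWLD) problem of [1] asks which Access Points (APs) to install in a building, which channel each should use, and which clients each should serve. Its signal strengths are not arbitrary numbers: they are read off the inverse of a discretized Helmholtz operator on a planar grid. One could hope that this physical structure helps the optimizer. We show that, in the worst case, it does not.

### 1.1 Complexity of interference problems in wireless networks

The closest well-studied problems concern the selection and scheduling of links under Signal-to-Interference-plus-Noise constraints. Their complexity depends on the propagation model.

- *Geometric path loss.* When the received power is a negative power of the Euclidean distance, link scheduling is NP-hard [2]. For uniform powers and a path-loss exponent above 2, a largest feasible set of links can still be approximated within a constant factor [3].
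- *Arbitrary gains.* When the gains are unrestricted, any graph can be written into the gain matrix. Scheduling $n$ links [3] and selecting a largest feasible subset [4] are then NP-hard to approximate within $n^{1-\varepsilon}$. These reductions do not exhibit an environment that produces the gains.

### 1.2 What is known about the OWLD problem

Proposition 2 and Corollary 3 of [1] prove strong NP-completeness by a reduction from bin packing. The difficulty there lies entirely in the unequal client demands. The APs are free, all signal strengths are set to 1, the noise is zero, and there are as many channels as APs.

The experiments in [1] instead use equal demands, a positive AP cost, simulated signals, positive noise and three channels. We know of no earlier hardness result for such instances.

### 1.3 Contribution and relation to earlier work

Fix the materials and all numerical parameters. Let $r>1$ be the penalty avoided by a fully loaded AP, divided by the cost of that AP. Installing nothing is an $r$-approximation. Theorem 9 shows that every smaller constant ratio is NP-hard to achieve on simulated one-floor instances, in two regimes:

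- at least three channels, and noise below a positive constant $\theta_0$;
- any number of channels, and zero noise.

The first regime contains the parameter sets of [1], and its proof uses the graph hardness theorem of the preprint [6]. The second uses Zuckerman's theorem [5] instead.

The main new ingredient is a floor whose simulated signals encode a prescribed matrix (Proposition 3). The encoded signals are weak. To make them matter at constant noise, we replace each vertex of a graph by many APs whose interference accumulates.

Several ideas are borrowed. Writing a graph into a gain matrix comes from [3, 4]. Encoding Fourier coefficients in the positions of identical scatterers is the principle of binary holograms [8], and we solve the scattering problem in the manner of Foldy [9]. We also use the Combes–Thomas argument [10], Sidon sets of Erdős–Turán type [11], and their standard mixing property.

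### 1.4 Outline

Section 2 analyzes the Helmholtz system and builds the floor. Section 3 defines the deployment problem on simulated instances. Section 4 proves the hardness results, and Section 5 discusses their limits.

## 2 Prescribing the solutions of the Helmholtz system

### 2.1 The discretized model

The system matrix of [1, Eqs. (7)–(8)] is $A=U+\operatorname{diag}(v)$. Here $U$ is the adjacency matrix of a rectangular grid, and $v(z)=\beta^2n_z^2-4-ih^2\omega_c\alpha_z$ depends on the material of cell $z$.

**Assumption 1.** *There are two fixed materials. Air has $v=-E$ with $0<E<4$. Wall has $v=w$ with $\operatorname{Im}w<0$. Both constants can be computed to any number of bits in time polynomial in that number.*

A *floor* is a rectangle of air and wall cells whose two outer layers are wall, as required by [1, Assumption 1]. The values in [1, Table 7], with $\beta=1$ as listed there, give $E=3$ and $|w|>10^8$.

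We also use the operator $A$ for media that fill $\mathbb Z^2$. Norms are $\ell^2$ norms unless stated otherwise. The constants in $O,\Omega,\Theta$, and the small constants $c>0$, depend only on the fixed parameters.

Two classical estimates on oscillatory integrals will be needed.

- *Van der Corput's lemma* [12, Ch. VIII, §1.2]. Let $\Phi$ be real and smooth on an interval, and put $V=\sup|F|+\int|F'|$. If $|\Phi''|\ge t$, then $\int e^{i\Phi}F=O(t^{-1/2}V)$. If $\Phi'$ is monotone and $|\Phi'|\ge t$, then $\int e^{i\Phi}F=O(t^{-1}V)$.
- *Stationary phase* [13, Theorem 7.7.5]. Let $\Phi$ be real and bounded in $C^4$ on a fixed interval, with $\Phi''\ge c$ and $\Phi'(f)=0$. Let $f$ and the support of $F$ lie in a fixed compact subset of its interior. Then
$$\int e^{iR\Phi}F=\Big(\frac{2\pi}{R\,\Phi''(f)}\Big)^{1/2}e^{iR\Phi(f)+i\pi/4}F(f)+O\big(R^{-1}\|F\|_{C^2}\big).$$

### 2.2 A quantitative invertibility result

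**Proposition 1.** *Consider a floor, or a medium on $\mathbb Z^2$, whose air cells lie in rows $1,\dots,H$. Then $A$ is invertible, $\|A^{-1}\|=O(H^4)$, and*
$$A^{-1}(z,z')=O\big(H^4e^{-c|z-z'|_1/H^4}\big).$$

*Proof.*

1. Let $\psi\in\ell^2(\mathbb Z^2)$ be supported in rows $1,\dots,H$. We claim that $\|\psi\|\le H^2\|(U-E)\psi\|$. After a horizontal Fourier transform, it suffices to prove this for the map
$$\psi\mapsto J,\qquad J(y)=\psi(y+1)+\psi(y-1)-t\psi(y),\qquad t\in\mathbb R.$$
   - Suppose $|t|\le2$. Solving upwards gives $\psi(y)=\sum_{0\le y'<y}C_{y-y'-1}J(y')$, where $C_j$ is the Chebyshev polynomial of the second kind at $t/2$. The claim follows from $|C_j|\le j+1$ and Young's inequality.
   - Suppose $|t|>2$. Keep only rows $1,\dots,H$ of $J$. The eigenvalues $2\cos\frac{\pi j}{H+1}$ of the path are at distance at least $H^{-2}$ from $t$, which gives the claim.

2. Let $A\Psi=F$, and split $\Psi=\psi+\psi'$ into its air and wall parts. The imaginary part of $\Psi^*A\Psi$ gives $|\operatorname{Im}w|\,\|\psi'\|^2\le\|F\|\|\Psi\|$. We also have $(U-E)\psi=F-(U+w)\psi'$ in the domain, and $(U-E)\psi=0$ outside it. By step 1,
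$$\|\Psi\|=O(H^2)\big(\|F\|+\sqrt{\|F\|\|\Psi\|}\big),$$
so $\|\Psi\|=O(H^4)\|F\|$. The same bound holds for $A^*=\bar A$. Hence $A$ is invertible and $\|A^{-1}\|=O(H^4)$.

3. Conjugate $A$ by the diagonal operator with entries $\exp\big(t\min(|\cdot-z'|_1,|z-z'|_1)\big)$. This changes $A$ by at most $4(e^t-1)$ in norm. For $t=c/H^4$, the inverse therefore still has norm $O(H^4)$. Its $(z,z')$ entry is $e^{t|z-z'|_1}A^{-1}(z,z')$. □

### 2.3 The field in an empty hall

The *hall* is the medium on $\mathbb Z^2$ with air exactly in rows $1,\dots,H$. We write $G$ for the inverse of its operator, and approximate $G$ by an explicit half-plane kernel.

Define $k\in(0,\pi)$ by $2\cos k=E-2$. For a horizontal frequency $\xi\in[-\pi,\pi]$, let $\delta$ be the distance from $\xi$ to $\{-k,k\}$. Define $\lambda$, $\nu$ and $\varrho$ by
$$\lambda+\lambda^{-1}=E-2\cos\xi,\qquad \nu+\nu^{-1}=-w-2\cos\xi,\qquad \varrho=\frac{\nu-\lambda}{1-\nu\lambda},$$
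with the following choice of roots.

- For $|\xi|<k$, take $\lambda=e^{-i\eta(\xi)}$ with $0<\eta\le k$. Differentiating $\cos\xi+\cos\eta=E/2$ gives
$$\eta'=-\frac{\sin\xi}{\sin\eta},\qquad \eta''=-\frac{E(1-\cos\xi\cos\eta)}{2\sin^3\eta}\le-c.\tag{1}$$
- For $|\xi|\ge k$, take $\lambda\in(0,1]$. Then $c\le\lambda\le1-c\sqrt\delta$.
- Take $|\nu|<1$. Since $\operatorname{Im}w<0$, the function $\nu$ is smooth and periodic, with $|\nu|\le1-c$ and $\operatorname{Im}\nu\le-c$.

The function $(\lambda-\lambda^{-1})^2=(E-2\cos\xi)^2-4$ vanishes only at $\pm k$, and these zeros are simple. Consequently
$$|\lambda-\lambda^{-1}|=\Theta(\delta^{1/2}),\qquad\lambda'=O(\delta^{-1/2}),\qquad\lambda''=O(\delta^{-3/2}),\tag{2}$$
$$1-|\varrho|^2=\frac{(1-|\nu|^2)(1-|\lambda|^2)+4\operatorname{Im}\nu\operatorname{Im}\lambda}{|1-\nu\lambda|^2}\ge c\sqrt\delta.\tag{3}$$

At frequency $\xi$, the solution that decays into the lower wall is $\varphi(y)=\nu^{1-y}$ for $y\le1$. In the air it equals
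$$\varphi(y)=\frac{1-\nu\lambda}{\lambda^{-1}-\lambda}\big(\lambda^{-y}+\varrho\lambda^{y-1}\big)=C_{y-1}-\nu C_{y-2},\tag{4}$$
where $C_j=\lambda^{-j}+\lambda^{2-j}+\dots+\lambda^j$ and $C_{-1}=0$. For $1\le y\le y'$, put
$$g(y,y')=g(y',y)=-\frac{\varphi(y)\lambda^{y'}}{1-\nu\lambda}=\frac{\lambda^{y'-y}+\varrho\lambda^{y+y'-1}}{\lambda-\lambda^{-1}}.$$
For cells $z=(x,y)$ and $z'=(x',y')$, define the symmetric kernel
$$G_\infty(z,z')=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\xi(x'-x)}g(y,y')\,d\xi.$$

**Proposition 2.** *Fix a constant $y_0\ge1$. Let $R$ be a large integer and $H=R^{22}$. For cells $z,z'$ in $[-R,R]\times[1,R]$, the following hold.*

1. *$G(z,z')=G_\infty(z,z')+O(R^{-2})$.*
2. *If $y,y'\le y_0$, then $G_\infty(z,z')=O((1+|x-x'|)^{-3/2})$.*
3. *If $y=y'=R$ and $|x-x'|\le\sqrt R$, then $G_\infty(z,z')=O((1+|x-x'|)^{-1/2})$.*
4. *If $y\le y_0$, $|f|\le k/4$ and $|x+R\eta'(f)|\le y_0+1$, then*
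$$G_\infty(z,(\sigma,R))=R^{-1/2}b(z)e^{if\sigma}+O\big((1+\sigma^2)/R\big).$$
*Here $b(z)=O(1)$ does not depend on $\sigma$. For $y=1$, the modulus $|b(z)|$ is a fixed smooth positive function of $f$.*

*Proof.*

1. At frequency $\xi$, the Green function of the hall is $g_H(y,y')=\varphi(y)\varphi(H+1-y')/\mathcal W$ for $y\le y'$, where $\mathcal W$ is the Wronskian of the two factors. Substituting (4) gives
$$g_H-g=\frac{\varphi(y)\varphi(y')(\lambda^2-1)}{(1-\nu\lambda)^2}\cdot\frac{\varrho\lambda^{2H}}{1-\varrho^2\lambda^{2H}}.$$
By (2)–(4), this is $O(R^2|\lambda|^{2H-2R})$. Thus the frequencies with $\delta\le R^{-4}$ contribute $O(R^{-2})$. The remaining frequencies with $|\xi|>k$ contribute an exponentially small amount.

   On $|\xi|\le k-R^{-4}$, expand the last fraction as $\sum_{j\ge1}\varrho^{2j-1}e^{-2ijH\eta}$. On this interval we have
$$|\varrho|^2\le1-cR^{-2},\qquad \lambda',\varrho'=O(R^2),\qquad \varphi=O(R),\qquad \partial_\xi\varphi=O(R^4).$$
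Include $e^{i\xi(x'-x)}$ in the amplitude of the $j$-th term. This amplitude and its derivative are $O(jR^5(1-cR^{-2})^{j-1})$. By (1) and van der Corput's lemma, the integrals sum to $O(R^9H^{-1/2})=O(R^{-2})$.

2. Let $F$ be periodic and $C^1$ away from $\pm k$, with $F=O(\delta^{-1/2})$ and $F'=O(\delta^{-3/2})$. Its $s$-th Fourier coefficient is $O((1+|s|)^{-1/2})$. To see this, bound the integral directly where $\delta\le1/|s|$, and integrate by parts elsewhere.

   For $y,y'\le y_0$, the function $g$ is periodic and absolutely continuous. By (2), $F=\partial_\xi g$ satisfies these hypotheses. One integration by parts gives the claim.

3. Here $g=(1+\varrho\lambda^{2R-1})/(\lambda-\lambda^{-1})$. The observation in step 2 handles the first term.

   For the second term, the set $\delta\le R^{-1/2}$ contributes $O(R^{-1/4})$, and the rest of $|\xi|>k$ contributes $O(e^{-cR^{3/4}})$. On $|\xi|\le k-R^{-1/2}$, the amplitude $\varrho/(\lambda-\lambda^{-1})$ has supremum and variation $O(R^{1/4})$. The phase $\xi(x'-x)-(2R-1)\eta$ has second derivative $\Omega(R)$. Van der Corput's lemma gives $O(R^{-1/4})$, which suffices because $|x-x'|\le\sqrt R$.

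4. The frequencies $|\xi|\ge k$ contribute $O(R^{-2})$, since there $\lambda^R\le e^{-cR\sqrt\delta}$. Put $x_0=x+R\eta'(f)$. For $|\xi|<k$, the integrand is $e^{iR\Phi}F$ with
$$\Phi(\xi)=\xi\eta'(f)-\eta(\xi),\qquad F(\xi)=-e^{i\xi(\sigma-x_0)}\frac{\varphi(y)}{1-\nu\lambda}.$$
Split $F$ with a fixed smooth cutoff equal to 1 on $[-k/2,k/2]$ and supported in $(-3k/4,3k/4)$.

   On the two outer intervals, $\Phi'$ is monotone, $|\Phi'|\ge c$, and the amplitude has variation $O(1+|\sigma|)$. They contribute $O((1+|\sigma|)/R)$. Stationary phase applies to the inner part, whose $C^2$ norm is $O(1+\sigma^2)$. It gives the stated formula with
$$|b(z)|=\left.\frac{|\varphi(y)|}{|1-\nu\lambda|\sqrt{2\pi|\eta''|}}\right|_{\xi=f}.$$
Finally, $\varphi(1)=1$. □

Two devices near the lower wall are thus weakly coupled directly, while each is coupled at order $R^{-1/2}$ to row $R$. Obstacles in that row can therefore control the long-range signals.

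### 2.4 A floor that encodes a matrix

Let $T$ be a symmetric $n\times n$ matrix with zero diagonal and rational entries in $[0,1]$, where $n$ is sufficiently large. Table 1 lists the scales of the construction. We have not tried to optimize them.

| Notation | Value | Meaning |
|---|---|---|
| $N_0$ | $n^{10}$ | Pillars in one grating |
| $L$ | $n^{44}$ | Length of a grating |
| $N_1$ | $n^{94}$ | Number of copies of the grating |
| $D$ | $n^{416}$ | Unit of distance between copies |
| $R$ | $n^{4000}$ | Row containing the pillars |
| $M$ | $R/n^{52}$ | Device sites for each index of $T$ |
| $q$ | $R/(nD)$ | Modulus |
| $H$, $W$ | $R^{22}$, $H^5$ | Height of the hall, half-side of the floor |

Table 1: Scales of the construction. Note that $L\mid D$ and $q\mid M$.

**Sidon sets.** Put $s_a=a+2na^2\le3n^3$ for $1\le a\le n$. The sum $s_a+s_{a'}$ determines $a+a'$ by reduction modulo $2n$. It then determines $a^2+a'^2$, and hence $\{a,a'\}$. In the same way, the set
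$$\mathcal K=\{j+2N_1j^2:1\le j\le N_1\}$$
has distinct pairwise sums. They remain distinct modulo $q$, because $q>6N_1^3$. Define
$$Y(\ell)=\sum_{s\in\mathcal K}e^{2\pi is\ell/q}.$$

**Pillars.** Consider the probability density on $[0,1]$
$$\mu(t)=1+n^{-2}\sum_{a<a'}T_{aa'}\cos\big(2\pi(s_a+s_{a'})t\big)\in[\tfrac12,\tfrac32].$$
Define $t_j$ by $\int_0^{t_j}\mu=j/N_0$. Consecutive values differ by at least $2/(3N_0)$ and at most $2/N_0$. For $0\le j<N_0$, choose an integer $\sigma_j$ within distance 1 of $Lt_j$. The *pillars* are the $N=N_0N_1=n^{104}$ cells of
$$S=\{(\sigma_j+Ds,\,R):0\le j<N_0,\ s\in\mathcal K\}.$$
Their abscissas have absolute value at most $n^{700}$.

**Floor.** The floor is $[-W,W]^2$. Its air cells are those of $[-W+2,W-2]\times[1,H]$ that are not pillars.

**Sites.** For $1\le a\le n$ and $0\le\ell<M$, put
$$f_{a\ell}=2\pi\Big(\frac{s_a}{L}+\frac{\ell n}{R}\Big)=O(n^{-41}).$$
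Choose an integer $x_{a\ell}$ within distance 1 of $-R\eta'(f_{a\ell})$. The *site* $(a,\ell)$ consists of the cells with $|x-x_{a\ell}|\le y_0$ and $1\le y\le y_0$.

Since $\ell n/R<n^{-7}/L$, distinct frequencies $f_{a\ell}$ differ by at least $2\pi n/R$. By (1), distinct sites are at distance $\Omega(n)$. All these data can be computed in deterministic polynomial time, using bisection for the $t_j$.

**Proposition 3.** *Let $A$ be the matrix of this floor. There is a complex number $\tau$ with $|\tau|=\Theta(1)$ such that, for all $z$ in site $(a,\ell)$ and $z'$ in site $(a',\ell')$,*
$$A^{-1}(z,z')=G_\infty(z,z')-\frac{n^8}{2\tau R}\,b(z)b(z')\,Y(\ell+\ell')\big(T_{aa'}+O(n^{-5})\big)+O(1/R).\tag{5}$$

*Proof.*

1. *Removing the boundary.* Let $A_S$ be the operator of the infinite hall with the pillars added. Restrict $A_S^{-1}e_{z'}$ to the floor. It solves $A\Psi=e_{z'}$ up to a residual supported on the two outer layers. By Proposition 1, this residual has norm $O(WH^4e^{-cH})$. Applying the same proposition to $A$ gives $A^{-1}(z,z')=A_S^{-1}(z,z')+O(R^{-2})$.

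2. *Adding the pillars.* Each pillar changes one diagonal entry by $\Delta=w+E$. Put $Q=\Delta^{-1}\mathrm{Id}+G|_{S\times S}$ and $\mathbf g_z=(G(z,\zeta))_{\zeta\in S}$.

   Since $\operatorname{Im}w<0$, we have $\operatorname{Im}\Delta^{-1}>0$, and $\operatorname{Im}(F^*GF)\ge0$ for every $F$. Hence $Q$ and all its principal submatrices are invertible, with inverses of norm at most $1/\operatorname{Im}\Delta^{-1}=O(1)$. The Woodbury identity gives
$$A_S^{-1}(z,z')=G(z,z')-\mathbf g_z^{\mathsf T}Q^{-1}\mathbf g_{z'}.$$

3. *Separating the copies.* By translation invariance, the $N_1$ copies of the grating give the same diagonal block $Q_0$ of $Q$. By Proposition 2(1) and (3), the entries outside these blocks are $O(D^{-1/2})$. The resolvent identity yields
$$\|Q^{-1}-\mathrm{Id}\otimes Q_0^{-1}\|=O(ND^{-1/2}).$$
Write $f=f_{a\ell}$ and $f'=f_{a'\ell'}$. By Proposition 2(1) and (4), the entry of $\mathbf g_z$ at $(\sigma,R)$ is $R^{-1/2}b(z)e^{if\sigma}+O(n^{1400}/R)$. Since $L\mid D$, we have $\sum_{s\in\mathcal K}e^{i(f+f')Ds}=Y(\ell+\ell')$. It follows that
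$$\mathbf g_z^{\mathsf T}Q^{-1}\mathbf g_{z'}=\frac{b(z)b(z')}{R}\,Y(\ell+\ell')\,Z+O\Big(\frac{N^2}{R\sqrt D}+\frac{Nn^{1400}}{R^{3/2}}\Big),$$
where $Z=\sum_{j,j'}e^{if\sigma_j}Q_0^{-1}(j,j')e^{if'\sigma_{j'}}$. By Table 1, the error is $O(1/R)$.

4. *Evaluating one grating.* The diagonal entries of $Q_0$ have a common value $\tau$. We have $\operatorname{Im}\tau\ge\operatorname{Im}\Delta^{-1}$, and $\tau=O(1)$ by Proposition 2. Pillars are $\Omega(n^{34})$ apart, so
$$\|Q_0-\tau\,\mathrm{Id}\|=O(N_0n^{-17})=O(n^{-7}).$$
Therefore $Z=\tau^{-1}\sum_je^{i(f+f')\sigma_j}+O(N_0n^{-7})$.

   Put $s=s_a+s_{a'}\le6n^3$. Then $(f+f')\sigma_j=2\pi st_j+O(n^{-7})$. Each interval $[t_j,t_{j+1}]$ has $\mu$-mass $1/N_0$ and length at most $2/N_0$. Thus
$$\frac1{N_0}\sum_je^{2\pi ist_j}=\int_0^1e^{2\pi ist}\mu(t)\,dt+O(s/N_0)=\frac{T_{aa'}}{2n^2}+O(n^{-7}).$$
The last equality uses the Sidon property, and also covers $a=a'$. We obtain $Z=\frac{n^8}{2\tau}(T_{aa'}+O(n^{-5}))$. Together with Proposition 2(1), this proves (5). □

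In particular, the simulator can approximately produce any symmetric nonnegative pattern of signals, up to scale.

**Corollary 4.** *The cells $z_a=(x_{a0},1)$ satisfy*
$$|A^{-1}(z_a,z_{a'})|=\kappa\big(T_{aa'}+O(n^{-5})\big)\qquad(a\ne a')$$
*for a common factor $\kappa=\Theta(n^{102}/R)$.*

*Proof.* These cells are $\Omega(R/L)$ apart, so $G_\infty(z_a,z_{a'})=O((R/L)^{-3/2})=O(1/R)$. Also $Y(0)=n^{94}$, and $|b(z_a)|=b_0+O(n^{-41})$ for a constant $b_0>0$. Apply (5) with $\kappa=b_0^2n^{102}/(2|\tau|R)$. □

## 3 Optimal WLAN deployment on simulated instances

### 3.1 Formulation

Besides the materials, we fix the following rational parameters:

- emission powers $P_{\rm AP},P_{\rm client}>0$;
- upload and download demands $u,d>0$, common to all clients;
- an AP capacity $\gamma\ge u+d$, an AP cost $c_{\rm AP}>0$ and a penalty $\rho>0$;
- a noise level $\theta\ge0$ and an integer number $\chi\ge1$ of channels.

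We put
$$m=\Big\lfloor\frac{\gamma}{u+d}\Big\rfloor,\qquad r=\frac{m\rho(u+d)}{c_{\rm AP}}.$$

**Instance.** A *simulated instance* is a floor, given cell by cell, with a nonempty set $I$ of clients and a set $J$ of candidate APs on distinct air cells. As in [1, Sect. 2.3.1 and Eqs. (2), (15)], the signal strengths and Shannon thresholds are
$$p_{ij}=P_i\,|A^{-1}(i,j)|,\qquad K^u_{ij}=\frac{p_{ij}}{2^u-1},\qquad K^d_{ij}=\frac{p_{ji}}{2^d-1}.$$

**Constraints.** A *deployment* installs some APs, gives each a channel, and assigns some clients to installed APs. An AP and its clients form a *cluster*. The deployment is feasible if each AP has at most $m$ clients and, whenever client $i$ is assigned to AP $j$,
$$\theta+\sum_lp_{li}\le K^d_{ij},\qquad\theta+\sum_lp_{lj}\le K^u_{ij}.\tag{6}$$
Here $l$ ranges over the devices of the other clusters on the same channel.

**Objective.** Each installed AP costs $c_{\rm AP}$, and each unserved client costs $\rho(u+d)$. The total cost is to be minimized.

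This is problem $(P)$ of [1, Sect. 3.1], restricted to these data.

**Proposition 5.** *A feasible deployment serving $s$ clients costs at least*
$$\rho(u+d)\big(|I|-(1-1/r)s\big),$$
*with equality if every installed AP has $m$ clients. The empty deployment is therefore optimal if $r\le1$, and is an $r$-approximation if $r>1$.*

*Proof.* At least $s/m$ APs are installed, and $c_{\rm AP}/m=\rho(u+d)/r$. The empty deployment costs $\rho(u+d)|I|$, and $0\le s\le|I|$. □

### 3.2 Admissible noise levels

Let $o=(0,1)$. A *pattern* is a set of $m$ distinct cells $o_1,\dots,o_m\ne o$ in rows $y\ge1$. It will describe the positions of the clients around an AP. Its noise threshold is
$$\theta_0=\min\Big(\frac{P_{\rm client}}{2^u-1},\frac{P_{\rm AP}}{2^d-1}\Big)\cdot\min_{1\le i\le m}|G_\infty(o,o_i)|.$$

**Proposition 6.** *There is always a pattern with $\theta_0>0$. For the values of [1], namely $E=3$, $|w|>10^8$, $P_{\rm client}=0.1$, $P_{\rm AP}=2$, $u=d=1/2$ and $m=8$, there is one with $\theta_0>5\cdot10^{-3}$.*

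*Proof.* The numbers $G_\infty(o,(x,1))$ are the Fourier coefficients of $g=-\lambda/(1-\nu\lambda)$. If only finitely many were nonzero, then $\lambda=g/(\nu g-1)$ would be smooth. This contradicts the first estimate in (2), and proves the first claim.

For the second claim, take the eight cells of $\{-1,0,1\}\times\{1,2,3\}$ other than $o$. Since $|\nu|\le1/(|w|-3)$, replacing $\nu$ by 0 changes $G_\infty(o,(x,y))$ by at most $1/(|w|-4)$. After this replacement, its imaginary part is
$$\frac1{2\pi}\int_{-\pi/3}^{\pi/3}\cos(\xi x)\sin(y\eta)\,d\xi.$$
The integrand is nonnegative, because $0\le\eta\le\pi/3$. For $\pi/6\le|\xi|\le\pi/4$ we have $0.65\le\eta\le0.89$, so the integrand is at least $0.7\cdot0.4$. Hence
$$|G_\infty(o,(x,y))|\ge\frac{0.28}{12}-\frac1{|w|-4}>0.023.$$
This gives $\theta_0>0.0023/(\sqrt2-1)>5\cdot10^{-3}$. □

From now on we fix such a pattern, and let $y_0$ bound the absolute values of its coordinates.

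## 4 Complexity results

For a graph $\Gamma$, let $\alpha(\Gamma)$ be its independence number. Let $\alpha_\chi(\Gamma)$ be the largest size of a union of $\chi$ independent sets, so that $\alpha\le\alpha_\chi\le\chi\alpha$. We use two known results on graphs with $h$ vertices, both under deterministic polynomial reductions.

- **(H1)** It is NP-hard to distinguish $\alpha(\Gamma)\ge h^{2/3}$ from $\alpha(\Gamma)\le h^{1/3}$ [5].
- **(H2)** For every fixed $0<\varepsilon<1/3$, it is NP-hard to distinguish three-colorable graphs from graphs with $\alpha(\Gamma)<\varepsilon h$ [6].

### 4.1 A reduction at constant noise

We first show that the factor $Y$ in (5) cannot be small between two large sets of sites.

**Lemma 7.** *For every $\ell$, we have $\sum_{\ell'=0}^{M-1}|Y(\ell+\ell')|\le M\sqrt{N_1}$. If $B,B'\subseteq\{0,\dots,M-1\}$ both have at least $M/n$ elements, then some $\ell\in B$ satisfies*
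$$\sum_{\ell'\in B'}|Y(\ell+\ell')|\ge\frac{M\sqrt{N_1}}{4n^2}.$$

*Proof.* Over a period $q$, the mean of $|Y|^2$ is $N_1$. By the Sidon property, the mean of $|Y|^4$ is at most $2N_1^2$. Since $q\mid M$, the first claim follows from the Cauchy–Schwarz inequality.

Let $\mathbb E$ denote the average over $(\ell,\ell')\in B\times B'$, with $Y$ evaluated at $\ell+\ell'$. Put $\hat B(s)=|B|^{-1}\sum_{\ell\in B}e^{2\pi is\ell/q}$. Each residue modulo $q$ occurs at most $M/q$ times in $B$, so Parseval's identity gives
$$\sum_{s\bmod q}|\hat B(s)|^2\le M/|B|\le n.$$
The same holds for $B'$. The differences of distinct elements of $\mathcal K$ are distinct modulo $q$. By Cauchy–Schwarz,
$$\mathbb E|Y|^2=N_1+\sum_{s\ne s'\in\mathcal K}\hat B(s-s')\hat B'(s-s')\ge N_1-n\ge N_1/2.$$
We also have $\mathbb E|Y|^4\le2n^2N_1^2$. Hölder's inequality now yields
$$\mathbb E|Y|\ge\frac{(\mathbb E|Y|^2)^{3/2}}{(\mathbb E|Y|^4)^{1/2}}\ge\frac{\sqrt{N_1}}{4n}.$$
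Some $\ell\in B$ attains at least this average, and $|B'|\ge M/n$. □

**Proposition 8.** *Let $\chi\ge1$ and $0\le\theta<\theta_0$. From a graph $\Gamma$ with $n$ vertices, $n$ sufficiently large, one can build in polynomial time a simulated instance with $|I|=mMn$ such that:*

- *some feasible deployment installs $M\alpha_\chi(\Gamma)$ APs, each with $m$ clients;*
- *no feasible deployment serves more than $mM(\alpha_\chi(\Gamma)+\chi)$ clients.*

*Proof.* Build the floor of Section 2.4, with $T$ the adjacency matrix of $\Gamma$. In each site $(a,\ell)$, put a candidate AP at $(x_{a\ell},1)$ and clients at $(x_{a\ell},0)+o_i$ for $1\le i\le m$.

We record three consequences of (5).

1. The second term of (5) is always $O(n^{102}/R)=o(1)$. Hence all thresholds in (6) are $O(1)$. For a client and the AP of its own site, both thresholds are at least $\theta_0-o(1)$.
2. Fix a device, and sum the moduli of the first and third terms of (5) over all devices in other sites. By Proposition 2(2), the total is $O\big(\sum_{j\ge1}(nj)^{-3/2}+nM/R\big)=o(1)$.
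3. The sums of the second term are governed by the quantity $n^8M\sqrt{N_1}/R=n^3$.

We now prove the two statements.

- Take a proper $\chi$-coloring of an induced subgraph with $\alpha_\chi(\Gamma)$ vertices. For each colored vertex $a$, install all its $M$ APs on the channel given by its color. Assign to each AP the clients of its site.

  Two sites on the same channel have $T_{aa'}=0$. By facts 2 and 3 and the first part of Lemma 7, the interference at any active device is
$$O(n\cdot n^3\cdot n^{-5})+o(1)=o(1).$$
  Since $\theta<\theta_0$, fact 1 shows that (6) holds for large $n$.

- Take any feasible deployment. Call a vertex $a$ *heavy* on a channel if at least $M/n$ of its APs use that channel and serve a client.

  Suppose that adjacent vertices $a,a'$ are heavy on the same channel. Apply Lemma 7 to their two sets of APs. All APs lie in row 1, where $|b|=\Omega(1)$. By (5) and facts 2 and 3, some serving AP of $a$ receives interference at least
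$$\Omega\Big(\frac{n^8}{R}\cdot\frac{M\sqrt{N_1}}{n^2}\Big)-o(1)=\Omega(n).$$
  By fact 1, this violates its uplink constraint in (6).

  The heavy vertices of each channel therefore form an independent set. So at most $\alpha_\chi(\Gamma)$ vertices are heavy on some channel, and each has at most $M$ serving APs. Every other vertex has fewer than $\chi M/n$. In total, at most $M(\alpha_\chi(\Gamma)+\chi)$ APs serve a client. □

### 4.2 The approximation threshold of the OWLD problem

Table 2 defines the gap version of the problem.

| Problem: | $(\mathrm{Gap}_\varepsilon)$ |
|---|---|
| Instance: | A simulated instance satisfying one of the two conditions below |
| YES: | Some feasible deployment serves all clients, and each installed AP has $m$ clients |
| NO: | No feasible deployment serves more than a fraction $\varepsilon$ of the clients |

Table 2: Gap problem $(\mathrm{Gap}_\varepsilon)$

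**Theorem 9.** *Fix materials satisfying Assumption 1 and the parameters of Section 3.1. Suppose that*

- *(a) $\chi\ge3$ and $0\le\theta<\theta_0$, or*
- *(b) $\chi\ge1$ and $\theta=0$.*

*Then $(\mathrm{Gap}_\varepsilon)$ is NP-hard for every fixed $0<\varepsilon<1$. If $r>1$, it follows that approximating the OWLD problem on simulated instances within any constant ratio smaller than $r$ is NP-hard. The empty deployment achieves the ratio $r$.*

*Proof.* Graphs of bounded size can be handled by exhaustive search, so we assume that the input graphs are large.

*Case (a).* Apply Proposition 8 to the graphs of (H2), with $\varepsilon/(2\chi)$ in place of $\varepsilon$.

- If $\Gamma$ is three-colorable, then $\alpha_\chi(\Gamma)=n$, and we obtain a YES instance.
- If $\alpha(\Gamma)<\varepsilon n/(2\chi)$, then the fraction of served clients is at most $\varepsilon/2+\chi/n\le\varepsilon$. We obtain a NO instance.

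*Case (b).* Take a graph $\Gamma$ with $h$ vertices as in (H1), and put $h'=\lceil h^{2/3}\rceil$. Create $h'$ groups of $m$ clients. Create a candidate AP $(t,v)$ for each group $t$ and each vertex $v$. There are $n=h'(m+h)$ devices. Define a symmetric matrix $T$ on them as follows:

- $T=1/n$ between a client of group $t$ and any AP $(t,v)$;
- $T=1$ between distinct APs $(t,v)$ and $(t',v')$ when $v$ and $v'$ are equal or adjacent;
- $T=0$ otherwise.

Place the devices on the cells given by Corollary 4.

Suppose that $\Gamma$ has an independent set $\{v_1,\dots,v_{h'}\}$. Assign group $t$ to AP $(t,v_t)$, using a single channel. The thresholds of these links are $\Omega(\kappa/n)$. Devices in different clusters have $T=0$, so each interference sum is $O(\kappa n^{-4})$. Since $\theta=0$, this is a YES instance.

Suppose instead that $\alpha(\Gamma)\le h^{1/3}$. Every uplink threshold is $O(\kappa/n)$, whereas two APs with $T=1$ interfere at level $\Omega(\kappa)$. The serving APs on one channel thus correspond to distinct, pairwise nonadjacent vertices. At most $\chi mh^{1/3}\le\varepsilon|I|$ clients are served, so this is a NO instance.

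*The approximation ratio.* By Proposition 5, a YES instance has optimal cost $\rho(u+d)|I|/r$. A NO instance has optimal cost at least $(1-\varepsilon)\rho(u+d)|I|$. An algorithm with ratio smaller than $(1-\varepsilon)r$ distinguishes the two, and $\varepsilon$ is arbitrary. □

**Corollary 10.** *Take the simulation and deployment parameters of [1, Sect. 6.1], with three channels. Unless P = NP, the best constant ratio achievable in polynomial time on simulated instances is 80 for $(\theta,\rho)=(10^{-4},100)$ and for $(10^{-3},100)$. It is 8 for $(\theta,\rho)=(10^{-4},10)$.*

*Proof.* Here $m=8$, $u+d=1$ and $c_{\rm AP}=10$, so $r=0.8\rho$. By Proposition 6, both noise levels are below $\theta_0$. Apply Theorem 9(a). □

### 4.3 Remarks on the hypotheses

- *Dependence on recent work.* Only Theorem 9(a) and Corollary 10 use the preprint [6]. For $\chi\ge8$, one may instead use the version of (H2) for eight-colorable graphs due to Fei, Minzer and Wang [7]. Without either preprint, (H1) and Propositions 5 and 8 already give NP-hardness of simulated instances for every $\chi\ge1$, $0\le\theta<\theta_0$ and $r>1$.
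- *Strong NP-hardness.* Both reductions tolerate errors $O(R^{-2})$ in all signal strengths and thresholds. By Proposition 1, these numbers can be computed to that precision in polynomial time. Rounding them to nonnegative multiples of $R^{-2}$ gives instances of $(P)$ with polynomially bounded numerators and denominators. Theorem 9 therefore contains the hardness statement of [1, Corollary 3].

## 5 Conclusion

Under either hypothesis of Theorem 9, no polynomial-time algorithm improves on the constant ratio of the empty deployment, unless P = NP. This remains true with equal demands, equal AP costs and signals simulated on one floor with two materials. The difficulty comes from interference, which a row of identical pillars can shape according to any graph.

The result has two limits. First, the floors have polynomial size with a very large exponent, so the theorem says nothing about the performance of heuristics on ordinary buildings. Second, case (a) uses the convention of [1] that the received signal is the modulus of the field. With the squared modulus, the proof of case (b) still applies after squaring the gain estimates, but we do not claim case (a). The exact threshold for one or two channels at positive noise is also left open.
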